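# A Domination Approach to the Robustification of Nonlinear Filters: a Short Proof for Pseudo–Mixing Signals

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short proof of the robustification theorem of Le Gland and Oudjane, which states that, for a pseudo–mixing signal, the filter with truncated likelihood is exponentially stable and stays close to the optimal filter at all times. We show that the truncated filter is a mixture component of the optimal filter, and that the mean weight of this component obeys an affine scalar recursion. No decomposition into local errors is needed. The error bound improves from order $\alpha/\varepsilon^4$ to order $\alpha/\varepsilon^2$, where $\alpha$ is the truncated mass of the observation noise and $\varepsilon$ is the mixing constant. Almost sure convergence holds under a weaker condition. The applications to stability and to particle filters are also recovered.

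**Key-words:** nonlinear filter, stability, pseudo–mixing, robustification, domination, particle filter.

## 1 Introduction

Under a mixing condition on the signal, exponential stability of the optimal filter was proved by Atar and Zeitouni [1] with the Hilbert metric, and by Del Moral and Guionnet [7] with the Dobrushin coefficient. Le Gland and Oudjane [11] reached the larger class of pseudo–mixing signals by truncating the likelihood, a device also used by Oudjane and Rubenthaler [15]. Their main result [11, Theorems 5.4 and 5.6] is that the resulting "robust" filter is exponentially stable and approximates the optimal filter uniformly in time in the mean, and almost surely when the truncation level grows at a suitable rate. Truncated filters were studied further by Heine and Crisan [10] and by Crisan, López-Yela and Míguez [5]. For the forgetting of the initial condition alone, other methods apply to nonergodic signals without a signal–to–noise condition, see Gassiat, Landelle and Moulines [8] and van Handel [17].

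The proof in [11] writes the error as a telescoping sum of local errors. Each local error is estimated, and then propagated by means of the Hilbert metric results of [12]. The same decomposition underlies the recent perturbation theory of Del Moral and Gerber [6]. The obstacle to a direct induction on time is that the Bayes formula can increase the total variation distance, even on average. The general averaged bound loses a factor of up to 2, see McDonald and Yüksel [13]. González, Akyildiz, Crisan and Míguez [9] obtain one–step recursions and a supermartingale argument, provided the update is nonexpansive or its expansion is offset by the prediction. Relative entropy, used by Boyen and Koller [3], does not expand on average, but the entropy of the optimal filter relative to a truncated one is in general infinite.

We follow a different quantity: a weight $\theta_n$ such that
$$\mu_n\ \ge\ \theta_n\,\mu_n^\Delta ,$$
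where $\mu_n$ is the optimal filter and $\mu_n^\Delta$ is the robust filter. Two facts suffice.

- Correction multiplies the weight by a likelihood ratio, whose conditional mean is exactly $1-\alpha$.
- Prediction adds to the weight a fraction $\varepsilon^2$ of the remaining mass in the truncation set.

The uniform bound follows by taking expectations, and the almost sure result follows from the convergence of bounded submartingales. The same inequality, written in both directions, gives exponential stability. No result of [11] or [12] is used, and neither is Birkhoff's contraction theorem.

Several ingredients are classical. The prediction step is Doeblin's minorization argument, as in the splitting constructions of Athreya and Ney [2] and Nummelin [14]. Comparing conditional distributions through their smallest ratio goes back at least to Platzman [16]. The cancellation of the normalizing constant under expectation is already used in [11]. Pathwise forgetting is well known [1, 7, 12], and our proof of it is an elementary form of the projective argument; see Cohen and Fausti [4] for a related bounded version of the Hilbert metric. What is new, to our knowledge, is the control of the truncation error by the one–sided weight.

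Section 2 fixes the model, Section 3 contains the only lemma, and Section 4 defines the robust filter. The robustification theorem is proved in Section 5. Sections 6 and 7 derive its two applications, and are not needed for the main proof.

## 2 Signal and observation model

Let $\{X_n,\ n\ge0\}$ be a Markov chain on $E=\mathbb R^m$ with initial distribution $\mu_0$ and kernel $Q$. It is observed through
$$Y_n=h(X_n)+V_n\in F=\mathbb R^d,\qquad n\ge1,$$
where the $V_n$ are i.i.d. with density $g$ and independent of the signal. We write $(Q\mu)(dx')=\int\mu(dx)\,Q(x,dx')$ and $\langle\mu,\phi\rangle=\int\phi\,d\mu$. The notation $\|\cdot\|$ stands for the supremum norm of a function and for the total variation norm $|\mu|(E)$ of a signed measure. Inequalities between measures hold setwise.

With $\Psi_n(x)=g(Y_n-h(x))$, the optimal filter $\mu_n=\mathbb P[X_n\in\cdot\mid Y_{1:n}]$ satisfies
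$$\mu_{n|n-1}=Q\mu_{n-1},\qquad Z_n\,\mu_n=\Psi_n\,\mu_{n|n-1},\qquad Z_n=\langle\mu_{n|n-1},\Psi_n\rangle. \tag{1}$$
Given $Y_{1:n-1}$, the observation $Y_n$ has density
$$z_n(y)=\int_E g(y-h(x))\,\mu_{n|n-1}(dx). \tag{2}$$
In particular $Z_n=z_n(Y_n)$ is a.s. positive and finite. Relations between random quantities are understood almost surely.

## 3 Mixing and domination

**Lemma 3.1.** *Let $\mu,\nu$ be probability distributions, let $\gamma,\rho$ be finite nonnegative measures, and let $\theta\ge0$. Let $K$ be a Markov kernel such that $K(x,\cdot)\ge\varepsilon^2K(x',\cdot)$ for all $x,x'\in E$, where $0<\varepsilon\le1$.*

*(i) If $\mu\ge\theta\nu$, then $\theta\le1$ and $\|\mu-\nu\|\le2(1-\theta)$.*

*(ii) If $\gamma\ge\theta\nu$, then $K\gamma\ge[(1-\varepsilon^2)\,\theta+\varepsilon^2\gamma(E)]\,K\nu$.*

*(iii) If $\gamma\ge\nu-\rho$, then $K\gamma\ge(1-\rho(E)/\varepsilon^2)^+\,K\nu$.*

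**Proof of Lemma 3.1.** For (i), $\mu-\nu=(\mu-\theta\nu)-(1-\theta)\nu$ is a difference of two nonnegative measures of mass $1-\theta$. Integrating the assumption on $K$ in $x$ and $x'$ gives, for any finite nonnegative $\rho$,
$$\varepsilon^2\rho(E)\,K\nu\ \le\ K\rho\ \le\ \varepsilon^{-2}\rho(E)\,K\nu .$$
The lower bound with $\rho=\gamma-\theta\nu$ gives (ii), and the upper bound gives (iii). □

## 4 Pseudo–mixing signals and truncation

The assumptions are those of [11, Section 5]. As there, mixing measures are normalized, and $D(\Delta)$ is taken large enough for Assumption A1 to apply.

**Assumption A1.** For $D$ large enough there is $0<\varepsilon(D)\le1$ with the following property. For every compact set $C$ of diameter at most $D$, some probability distribution $\lambda_C$ satisfies
$$\varepsilon(D)\,\lambda_C\le Q(x,\cdot)\le\lambda_C/\varepsilon(D)\qquad\text{for all }x\in C .$$

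**Assumption A2.** The sets $C(y,\Delta)=\{x:|y-h(x)|\le\Delta\}$ are compact, with diameter at most $D(\Delta)<\infty$ for all $y\in F$.

Fix truncation levels $\{\Delta_n,\ n\ge0\}$. Let $C_n=C(Y_n,\Delta_n)$ for $n\ge1$, and let $C_0$ be a compact set of diameter at most $D(\Delta_0)$. Put
$$\varepsilon_n=\varepsilon(D(\Delta_{n-1})),\qquad\lambda_n=\lambda_{C_{n-1}},\qquad\alpha_n=\mathbb P[X_n\notin C_n],$$
where $\lambda_n$ is understood to depend measurably on $Y_{1:n-1}$. If $\alpha(\Delta)=\int_{|u|>\Delta}g(u)\,du$, then $\alpha_n=\alpha(\Delta_n)$ for $n\ge1$, while $\alpha_0=\mu_0(C_0^c)$. Define
$$\Psi_n^\Delta=\mathbf 1_{C_n}\Psi_n,\qquad Q_n(x,\cdot)=\begin{cases}Q(x,\cdot),&x\in C_{n-1},\\ \lambda_n,&x\notin C_{n-1}.\end{cases}$$
Every $Q_n(x,\cdot)$ lies between $\varepsilon_n\lambda_n$ and $\lambda_n/\varepsilon_n$, so Lemma 3.1 applies to $Q_n$ with constant $\varepsilon_n$.

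The robust filter is given by $\mu_0^\Delta=\mu_0$ and
$$\mu^\Delta_{n|n-1}=Q_n\mu^\Delta_{n-1},\qquad Z_n^\Delta\,\mu_n^\Delta=\Psi_n^\Delta\,\mu^\Delta_{n|n-1},\qquad Z_n^\Delta=\langle\mu^\Delta_{n|n-1},\Psi_n^\Delta\rangle. \tag{3}$$
A prime denotes the same objects started from another distribution $\mu_0'$, with the same observations and the same kernels $Q_n$.

Whatever the initial condition, $Z_n^\Delta$ is within a factor $\varepsilon_n^{\pm1}$ of $\langle\lambda_n,\Psi_n^\Delta\rangle$. This last quantity is a.s. finite, because $y\mapsto\int g(y-h(x))\,\lambda_n(dx)$ is integrable and $Y_n$ has a conditional density. Its positivity is Assumption A4 of [11]. We need that assumption only in Section 7. Elsewhere, we set $\mu_n^\Delta=\lambda_n$ whenever $Z_n^\Delta=0$, and (3) remains true.

## 5 Approximation of the optimal filter by the robust filter

Define nonnegative weights by $t_1=(1-\alpha_0/\varepsilon_1^2)^+$ and
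$$\theta_n=t_n\,\frac{Z_n^\Delta}{Z_n},\qquad t_{n+1}=(1-\varepsilon_{n+1}^2)\,\theta_n+\varepsilon_{n+1}^2\,\mu_n(C_n). \tag{4}$$
Both $\theta_n$ and $t_{n+1}$ are functions of $Y_{1:n}$.

**Proposition 5.1.** *For any $n\ge1$,*
$$\mu_{n|n-1}\ge t_n\,\mu^\Delta_{n|n-1},\qquad \mathbf 1_{C_n}\mu_n\ge\theta_n\,\mu_n^\Delta, \tag{5}$$
*and*
$$\mathbb E[\theta_n\mid Y_{1:n-1}]=(1-\alpha_n)\,t_n. \tag{6}$$

The following is the robustification theorem.

**Theorem 5.2.** *Suppose that Assumptions A1 and A2 hold.*

*(i) For any $\mu_0,\mu_0'$ and any $n\ge1$,*
$$\|\mu_n^\Delta-\mu_n'^\Delta\|\le\min\Big(2,\ \frac{\|\mu_0-\mu_0'\|}{\varepsilon_1^2}\Big)\prod_{k=2}^n(1-\varepsilon_k^2).$$
*This tends to zero if $\sum_k\varepsilon_k^2=\infty$.*

*(ii) Let $\Delta_k=\Delta$ for all $k$, and write $\varepsilon=\varepsilon(D(\Delta))$ and $\alpha=\alpha(\Delta)$. For any $n\ge1$,*
$$\mathbb E\|\mu_n-\mu_n^\Delta\|\le2\Big(1+\frac1{\varepsilon^2}\Big)\alpha+\frac2{\varepsilon^2}\,(1-\varepsilon^2)^{n-1}(\alpha_0-\alpha)^+. \tag{7}$$

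*(iii) If $\sum_k\varepsilon_k^2=\infty$ and $\sum_k\alpha_k<\infty$, then $\|\mu_n-\mu_n^\Delta\|\to0$ almost surely.*

**Remark 5.3 (Time zero).** The set $C_0$ is left unspecified in [11], where the proof of Proposition 5.3 uses $\alpha_0=\alpha(\Delta_0)$ at the first step. Under that convention the last term of (7) is zero. Some convention is needed, since $\mu_1^\Delta$ does not depend on $\mu_0$ when $\mu_0(C_0)=0$. The proof below also covers the two other natural choices.

- If $C_0$ is built from an additional observation $Y_0$, and $\mu_0$ is the law of $X_0$ given $Y_0$, take $t_1=(1-\mu_0(C_0^c)/\varepsilon_1^2)^+$.
- If the first prediction is left unmodified, so that $Q_1=Q$, take $t_1=1$. Part (i) then holds with $2$ in place of the minimum, by starting its proof from $s_1=s_1'=0$.

In both cases (7) holds without its last term.

**Remark 5.4 (Comparison with [11]).** Theorem 5.4 of [11] gives the Lipschitz bound of (i) with an extra factor $2/\log3>1$. In place of (7) it gives the larger bound $6\,(1+2/(\varepsilon^4\log3))\,\alpha$. Its Assumption A3, that $\alpha/\varepsilon^4\to0$ as $\Delta\to\infty$, can therefore be weakened to $\alpha/\varepsilon^2\to0$.

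Theorem 5.6 of [11] consists of the convergence in (i), and of (iii) with summability of $\alpha_k$ replaced by the condition $\alpha(\Delta_{k-1})/(a_k\,\varepsilon_{k+1}^4)\to0$ for a positive summable sequence $a_k$. That condition forces $\alpha(\Delta_{k-1})\le a_k$ for large $k$, hence $\sum_k\alpha_k<\infty$. Thus Theorem 5.2 contains both theorems.

**Proof of Proposition 5.1.** Since $Q$ and $Q_n$ agree on $C_{n-1}$,
$$\mu_{n|n-1}\ge Q_n(\mathbf 1_{C_{n-1}}\mu_{n-1}). \tag{8}$$
For $n=1$, the first inequality in (5) follows from (8) and Lemma 3.1(iii), with $\nu=\mu_0$ and $\rho=\mathbf 1_{C_0^c}\mu_0$. Multiplying the first inequality at time $n$ by $\Psi_n^\Delta/Z_n$ gives the second, by (1) and (3). Applying Lemma 3.1(ii) to the second inequality, and using (8), gives the first at time $n+1$. This proves (5).

Next, $Z_n^\Delta=z_n^\Delta(Y_n)$, where
$$z_n^\Delta(y)=\int_E\mathbf 1_{(|y-h(x)|\le\Delta_n)}\,g(y-h(x))\,\mu^\Delta_{n|n-1}(dx).$$
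This function is determined by $Y_{1:n-1}$, and its integral is $1-\alpha_n$ by the Fubini theorem. By (5) we have $t_nz_n^\Delta\le z_n$, so $t_nz_n^\Delta$ vanishes wherever $z_n$ does. Hence, by (2),
$$\mathbb E[\theta_n\mid Y_{1:n-1}]=\int_{\{z_n>0\}}t_n\,\frac{z_n^\Delta(y)}{z_n(y)}\,z_n(y)\,dy=(1-\alpha_n)\,t_n.\qquad\Box$$

**Proof of Theorem 5.2.** *Part (i).* If $Z_k^\Delta=0$ for some $k\le n$, the two filters coincide from time $k$ onwards. We may therefore assume that the normalizing constants are positive. We construct $s_n,s_n'\ge0$ such that
$$\mu^\Delta_{n|n-1}\ge s_n\,\mu'^\Delta_{n|n-1},\qquad\mu'^\Delta_{n|n-1}\ge s_n'\,\mu^\Delta_{n|n-1}. \tag{9}$$
By Lemma 3.1(iii) with $\rho=(\mu_0-\mu_0')^\mp$, we can start from
$$s_1=s_1'=\big(1-\|\mu_0-\mu_0'\|/(2\varepsilon_1^2)\big)^+.$$
Multiplying (9) by $\Psi_n^\Delta$ gives, with $\kappa=Z_n'^\Delta/Z_n^\Delta$,
$$\mu_n^\Delta\ge\kappa s_n\,\mu_n'^\Delta,\qquad\mu_n'^\Delta\ge\kappa^{-1}s_n'\,\mu_n^\Delta .$$
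One of these two coefficients is at least $\sqrt{s_ns_n'}$, so Lemma 3.1(i) yields
$$\|\mu_n^\Delta-\mu_n'^\Delta\|\le2\,\big(1-\sqrt{s_ns_n'}\big).$$
By Lemma 3.1(ii), (9) holds at time $n+1$ with
$$s_{n+1}=\varepsilon_{n+1}^2+(1-\varepsilon_{n+1}^2)\,\kappa s_n,\qquad s_{n+1}'=\varepsilon_{n+1}^2+(1-\varepsilon_{n+1}^2)\,\kappa^{-1}s_n' .$$
The Cauchy–Schwarz inequality eliminates $\kappa$:
$$\sqrt{s_{n+1}s_{n+1}'}\ \ge\ \varepsilon_{n+1}^2+(1-\varepsilon_{n+1}^2)\sqrt{s_ns_n'} .$$
Thus $1-\sqrt{s_ns_n'}$ contracts by the factor $1-\varepsilon_{n+1}^2$, which proves (i).

*Part (ii).* By (5) and Lemma 3.1(i), the weights $t_n$ and $\theta_n$ lie in $[0,1]$, and
$$\|\mu_n-\mu_n^\Delta\|\le2\,(1-\theta_n). \tag{10}$$
Let $r_n=1-\mathbb E[t_n]$. By (6), $\mathbb E[\theta_n]=(1-\alpha_n)(1-r_n)$. Since $\mathbb E[\mu_n(C_n)]=\mathbb P[X_n\in C_n]=1-\alpha_n$, taking expectations in (4) gives
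$$1-r_{n+1}=(1-\alpha_n)\,[1-(1-\varepsilon_{n+1}^2)\,r_n].$$
Consequently
$$\mathbb E[1-\theta_n]\le\alpha_n+r_n,\qquad r_{n+1}\le\alpha_n+(1-\varepsilon_{n+1}^2)\,r_n,\qquad r_1\le\alpha_0/\varepsilon_1^2. \tag{11}$$
For a constant truncation level this gives $r_n-\alpha/\varepsilon^2\le(1-\varepsilon^2)^{n-1}(\alpha_0-\alpha)/\varepsilon^2$, and (7) follows from (10).

*Part (iii).* Taking total masses in (5) gives $\theta_n\le\mu_n(C_n)$, hence $t_{n+1}\ge\theta_n$. By (6),
$$\mathbb E[\theta_{n+1}\mid Y_{1:n}]\ge\theta_n-\alpha_{n+1}.$$
So $\theta_n+\sum_{k=1}^n\alpha_k$ is a bounded submartingale, and $\theta_n$ converges a.s. to some $\theta_\infty\le1$. Summing the middle inequality of (11) gives
$$\sum_{n\ge1}\varepsilon_{n+1}^2\,r_n\le r_1+\sum_{n\ge1}\alpha_n<\infty,$$
so $\liminf r_n=0$. The first inequality of (11) and dominated convergence then give $\mathbb E[1-\theta_\infty]=0$. Hence $\theta_n\to1$ a.s., and (10) concludes the proof. □

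**Example 5.5.** Consider the model of [11, Example 5.8], namely $X_{n+1}=f(X_n)+W_n$ and $Y_n=h(X_n)+V_n$ on $\mathbb R$. The noises have densities $e^{-|w|/\sigma}/(2\sigma)$ and $e^{-|v|/s}/(2s)$. The function $f$ is $a$–Lipschitz, and $h$ is continuous with $|x-x'|\le b\,|h(x)-h(x')|$.

Taking $\lambda_C=Q(x_C,\cdot)$ for a point $x_C\in C$ gives $\varepsilon(D)=e^{-aD/\sigma}$. Also $D(\Delta)=2b\Delta$ and $\alpha(\Delta)=e^{-\Delta/s}$. If $\sigma/s>4ab$, then $\alpha/\varepsilon^2\to0$, and part (iii) applies with $\Delta_k=\frac{\sigma}{4ab}\log(k+2)$. The corresponding conditions in [11] are $\sigma/s>8ab$ and $\sigma/s>12ab$.

## 6 Stability w.r.t. the initial condition

Suppose that $\mu_0$ and $\mu_0'$ are comparable: $c_-\mu_0'\le\mu_0\le c_+\mu_0'$ with $0<c_-\le1\le c_+<\infty$. Put $c_0=\log(c_+/c_-)$, which for the best constants is their Hilbert distance. The next result contains [11, Theorems 6.2 and 6.3].

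**Theorem 6.1.** *Suppose that Assumptions A1 and A2 hold.*

*(i) If $\Delta_k=\Delta$ for all $k$ and $\alpha_0\le\alpha$, then*
$$\mathbb E\|\mu_n-\mu_n'\|\le2\,(1+e^{c_0})\Big(1+\frac1{\varepsilon^2}\Big)\alpha+\frac{(1-\varepsilon^2)^{n-1}}{\varepsilon^2}\,\|\mu_0-\mu_0'\| .$$

*(ii) If $\liminf_{\Delta\to\infty}\alpha(\Delta)/\varepsilon^2(D(\Delta))=0$, then $\mathbb E\|\mu_n-\mu_n'\|\to0$.*

*(iii) If some truncation levels satisfy $\sum_k\varepsilon_k^2=\infty$ and $\sum_k\alpha_k<\infty$, then $\|\mu_n-\mu_n'\|\to0$ almost surely.*

**Proof of Theorem 6.1.** Let $\mathbb P'$ be the law of the model with initial distribution $\mu_0'$. Then $\mathbb P\le c_+\mathbb P'$, and $\mu_n'$ is the optimal filter under $\mathbb P'$. In
$$\|\mu_n-\mu_n'\|\le\|\mu_n-\mu_n^\Delta\|+\|\mu_n^\Delta-\mu_n'^\Delta\|+\|\mu_n'^\Delta-\mu_n'\|,$$
apply Theorem 5.2 to each term, under $\mathbb P'$ for the last one. This gives (iii) at once.

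For (i), we have $\mu_0'(C_0^c)\le\alpha/c_-$. By (7), the last term has mean at most $2(1+\varepsilon^{-2})\,\alpha/c_-$ under $\mathbb P'$, and at most $c_+$ times this under $\mathbb P$.

For (ii), the same estimates give $\limsup_n\mathbb E\|\mu_n-\mu_n'\|\le4(1+c_+)\,\alpha/\varepsilon^2$ for any $\Delta$ and any choice of $C_0$. It remains to take the infimum over $\Delta$. □

## 7 Uniform particle approximations

For completeness we recover the particle results of [11], by the standard error decomposition of Del Moral and Guionnet [7]. Assume that $\langle\lambda_k,\Psi_k^\Delta\rangle>0$ for all $k$ (Assumption A4). Let $R_k^\Delta\mu=\Psi_k^\Delta\,Q_k\mu$, and let $\bar R_k^\Delta(\mu)$ be its normalization.

Both algorithms start from $\nu_0=\mu_0$, and produce at time $k$ a random approximation $\nu_k$ of $\eta_k=\bar R_k^\Delta(\nu_{k-1})$. For $k\ge2$ we have $Q_k\nu_{k-1}=Q\nu_{k-1}$. The choice $Q_1=Q$ of Remark 5.3 is also allowed, and makes the condition $\alpha_0\le\alpha$ below unnecessary.

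**□ Robust adapted particle filter.** Here $\nu_k$ is the empirical distribution of $N_k$ independent draws from $\eta_k$. Set $\delta_k=N_k^{-1/2}$.

**□ Robust sequential particle filter.** Here $\Psi_k^\Delta$ is bounded and a tolerance $\tau_k>0$ is given. Let $\Lambda=\Psi_k^\Delta/\|\Psi_k^\Delta\|$. Draw $\xi^1,\xi^2,\dots$ independently from $\pi=Q_k\nu_{k-1}$, up to the first $T$ such that $\sum_{i\le T}\Lambda(\xi^i)\ge\tau_k^{-2}$. Then $\nu_k$ gives these points weights proportional to $\Lambda(\xi^i)$. Set $\delta_k=\tau_k\sqrt{1+\tau_k^2}$.

**Proposition 7.1.** *For both algorithms,*
$$\sup_{\|\phi\|\le1}\mathbb E\big[\,|\langle\nu_n-\mu_n^\Delta,\phi\rangle|\ \big|\ Y_{1:n}\big]\le\delta_n+2\sum_{k=1}^{n-1}\frac{\delta_k}{\varepsilon_{k+1}^2}\prod_{\ell=k+2}^n(1-\varepsilon_\ell^2).$$

The next result contains [11, Theorems 7.4, 7.5, 7.8 and 7.9].

**Theorem 7.2.** *Suppose that Assumptions A1, A2 and A4 hold.*

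*(i) If $\alpha_0\le\alpha$, and if $\Delta_k=\Delta$ and $\delta_k\le\varepsilon^2\alpha$ for all $k$, then for any $n\ge1$,*
$$\sup_{\|\phi\|\le1}\mathbb E|\langle\mu_n-\nu_n,\phi\rangle|\le(3+4/\varepsilon^2)\,\alpha .$$

*(ii) If $\sum_k\varepsilon_k^2=\infty$, $\sum_k\alpha_k<\infty$ and $\delta_k/\varepsilon_{k+1}^4\to0$, then almost surely*
$$\sup_{\|\phi\|\le1}\mathbb E\big[\,|\langle\mu_n-\nu_n,\phi\rangle|\ \big|\ Y_{1:n}\big]\longrightarrow0 .$$

**Proof of Proposition 7.1.** Fix the observations. Conditionally on the simulation up to time $k-1$, every bounded $\phi$ satisfies
$$\mathbb E|\langle\nu_k-\eta_k,\phi\rangle|\le\delta_k\|\phi\|. \tag{12}$$
For the adapted filter, this is the variance bound for an empirical mean.

For the sequential filter, the sums of the $\Lambda(\xi^i)$ up to time $T$ never exceed $\tau_k^{-2}+1$. Wald's identity therefore gives $\mathbb E[T]\,\langle\pi,\Lambda\rangle\le\tau_k^{-2}+1$. The function $\psi=\Lambda\,(\phi-\langle\eta_k,\phi\rangle)$ is centered under $\pi$. Since $\Lambda\le1$,
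$$\langle\pi,\psi^2\rangle\le\langle\pi,\Lambda\rangle\operatorname{Var}_{\eta_k}(\phi)\le\langle\pi,\Lambda\rangle\,\|\phi\|^2 .$$
By Wald's second identity, $\sum_{i\le T}\psi(\xi^i)$ has second moment $\mathbb E[T]\,\langle\pi,\psi^2\rangle\le(\tau_k^{-2}+1)\|\phi\|^2$. As $|\langle\nu_k-\eta_k,\phi\rangle|\le\tau_k^2\,|\sum_{i\le T}\psi(\xi^i)|$, we obtain (12).

Now let $\Phi_k=\bar R_n^\Delta\circ\dots\circ\bar R_{k+1}^\Delta$, with $\Phi_n$ the identity, so that
$$\nu_n-\mu_n^\Delta=\sum_{k=1}^n\,[\Phi_k(\nu_k)-\Phi_k(\eta_k)].$$
Let $\|\phi\|\le1$. The term $k=n$ is bounded by (12). For $k<n$, write $e_x$ for the Dirac mass at $x$, and put
$$w(x)=(R_n^\Delta\cdots R_{k+1}^\Delta e_x)(E),\qquad u(x)=\langle\Phi_k(e_x)-\Phi_k(\eta_k),\phi\rangle .$$
By linearity of the $R_\ell^\Delta$, every probability distribution $\nu$ satisfies
$$\langle\Phi_k(\nu)-\Phi_k(\eta_k),\phi\rangle=\langle\nu,wu\rangle/\langle\nu,w\rangle .$$
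In particular $\langle\eta_k,wu\rangle=0$, so the $k$-th term is at most $|\langle\nu_k-\eta_k,wu\rangle|/\inf w$ in absolute value.

The mixing property of $Q_{k+1}$ gives $\inf w\ge\varepsilon_{k+1}^2\sup w>0$. Theorem 5.2(i), started at time $k$, gives $\|u\|\le2\prod_{\ell=k+2}^n(1-\varepsilon_\ell^2)$. The function $wu$ depends on the simulation only up to time $k-1$, so (12) applies to it and gives the result. □

**Proof of Theorem 7.2.** The numbers $p_{k,n}=\varepsilon_{k+1}^2\prod_{\ell=k+2}^n(1-\varepsilon_\ell^2)$ have a telescoping sum over $k<n$, which is at most 1. The bound of Proposition 7.1 equals
$$\delta_n+2\sum_{k=1}^{n-1}p_{k,n}\,\frac{\delta_k}{\varepsilon_{k+1}^4}.$$
In case (i) it is at most $\alpha+2\alpha/\varepsilon^2$. In case (ii) it tends to zero, because $\delta_k/\varepsilon_{k+1}^4\to0$ and $p_{k,n}\to0$ for each fixed $k$. Combine this with parts (ii) and (iii) of Theorem 5.2, respectively. □
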